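# Score Matching when the Truncation Boundary Is Chosen from the Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated score matching fits a density on a window by weighting each observation by its distance to the boundary. Its guarantees assume a window fixed in advance, yet windows are often drawn after the data have been seen. We ask what remains true when an arbitrary rule chooses an arbitrary open window containing a ball of fixed radius. The distance weight can then be inconsistent, as can maximum likelihood. However, every power $\alpha>1$ of the distance is consistent for all rules at once. We determine the worst-case error up to constant factors for every $\alpha$ and every dimension $d$, apart from a logarithmic gap when $d=3$ and $\alpha\ge5/2$. In the plane, the squared distance has error of exact order $\sqrt{\log\log n/n}$, and higher powers attain $n^{-1/2}$. For $d\ge4$, no power improves on $n^{-1/(d-1)}$. A smoothed distance restores $n^{-1/2}$ in every dimension. Finally, we show that every asymptotically linear estimator with this guarantee must damp the influence of observations near the boundary, and that the sharp damping exponent is $d/2$. In particular, no such estimator is efficient on every fixed window.

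## 1 Introduction

An analyst who has looked at a data set often decides to model only part of it. She may circle the districts of a city where reporting looks reliable, or keep the region accepted by an outlier detector. It is natural to fit a truncated model to the remaining points. But the boundary was drawn with those points in view, so they need not be a sample from the truncated density.

Score Matching (SM) estimates a model without its normalizing constant (Hyvärinen, 2005, 2007). Liu, Kanamori and Williams (2022) adapted it to complicated windows by using the distance to the boundary as a weight. They proved an error bound for this estimator, TruncSM, on a fixed window. They also applied it to windows that a one-class support vector machine had learned from the same sample, a use that the bound does not cover. Related methods use coordinatewise distances (Yu et al., 2022), sampled boundary points (Williams and Liu, 2023), Stein equations (Fischer et al., 2023), barrier functions (Shetty et al., 2026) or sieves (Fan et al., 2026). In these works, too, the domain does not depend on the sample.

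The guarantees that we know for data-dependent trimming restrict the rule. Cuesta-Albertos et al. (2008) study likelihood methods after trimming by an ellipsoid, and Chen and Bien (2020) condition on specific outlier tests. Work on unknown truncation (Kontonis et al., 2019) assumes a fixed set of bounded complexity.

In this paper, we ask whether SM can be trusted whatever the rule was. As in the post-selection inference of Berk et al. (2013), we control all possible selections simultaneously. The indicators of open sets obey no uniform law of large numbers. Their distance functions are much more rigid, because a window that excludes one observation must lower the weight in a whole neighbourhood of it. We quantify this rigidity and obtain the worst-case error for each power of the distance. We then show that damping near the boundary is necessary for other estimators as well.

## 2 Problem Formulation

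Let $D\subset(0,1)^d$ be open, and let $\ell_\theta=\log\bar p_\theta$ be an unnormalized log-density with parameter $\theta\in\Theta\subset\mathbb R^r$. We observe $X_1,\dots,X_n$ i.i.d. from a law $P$ whose density $q$ on $D$ is a positive multiple of $\bar p_{\theta^*}$. Nothing is assumed outside $D$.

Fix $\rho>0$ small enough that $D$ contains two open balls of radius $\rho$ with disjoint closures. A **window** is an open set $V\subset D$ containing a ball of radius $\rho$. Let $\mathcal V$ be the class of all windows.

**The task** is to estimate $\theta^*$ from a window and the observations inside it, when the window may depend on the entire sample. Thus we measure a family of estimators $\hat\theta_V$ by
$$
\mathcal E_n=\mathbb E\sup_{V\in\mathcal V}\|\hat\theta_V-\theta^*\|.
$$

**The difficulty** is that $\mathcal V$ places no limit on the number of components or holes, or on the roughness of the boundary.

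**Notation.** We write $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_if(X_i)$. The operators $\nabla$, $\partial_k$ and $\Delta$ act on $x$, and $|A|$ is Lebesgue measure. The positive constants $c,K$ may change from line to line. They may depend on $d,\alpha,\rho,D,P$ and the model, but never on $n$ or the window. Outer expectations are used where needed.

## 3 Truncated Score Matching on an Arbitrary Window

For an open set $V\subset D$ and $\alpha\ge1$, let
$$
g_V(x)=\operatorname{dist}(x,V^c),\qquad w_V=g_V^\alpha .
$$
On $V$ we set $\nabla w_V(x)=\alpha g_V(x)^{\alpha-2}(x-\pi_V(x))$, where $\pi_V(x)$ is a nearest point of $V^c$. Off $V$ we set $\nabla w_V=0$. This agrees almost everywhere with the gradient. Suprema over windows include all ways of breaking ties in $\pi_V$.

Let $\hat\theta_V$ be any minimizer over $\Theta$ of $\hat M_V(\theta)=P_nm_{V,\theta}$, where
$$
m_{V,\theta}=w_V\big(\|\nabla\ell_\theta\|^2+2\Delta\ell_\theta\big)+2\langle\nabla w_V,\nabla\ell_\theta\rangle .
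$$
The case $\alpha=1$ is TruncSM. Put $M_V(\theta)=Pm_{V,\theta}$.

**Assumption 1.** The set $\Theta$ is compact and convex, $\theta^*$ is an interior point, and $(\theta,x)\mapsto\ell_\theta(x)$ is smooth near $\Theta\times[0,1]^d$.

**Assumption 2.** For all $\theta\in\Theta$ and all balls $B\subset D$ of radius $\rho/2$,
$$
\int_B\|\nabla\ell_\theta-\nabla\ell_{\theta^*}\|^2dx\ge c\|\theta-\theta^*\|^2 .
$$

Both assumptions are in force throughout. Write $t=\nabla_\theta\ell_{\theta^*}$.

**Example 1.** Suppose that $\ell_\theta(x)$ is jointly real analytic. Suppose also that $\ell_\theta-\ell_{\theta^*}$ and $\langle v,t\rangle$ are nonconstant on the cube whenever $\theta\ne\theta^*$ and $v\ne0$. Then Assumption 2 holds. Otherwise, compactness would make one of these functions constant on a ball, and hence on the cube. This covers Gaussians with unknown mean and covariance. It also covers Gaussian mixtures with unknown distinct centres, if $\Theta$ contains only one labelling of the true centres.

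The usual integration by parts requires no regularity of $\partial V$.

**Lemma 1.** *There is $c_0>0$ such that, for every window $V$,*
$$
M_V(\theta)-M_V(\theta^*)=P\big[w_V\|\nabla\ell_\theta-\nabla\ell_{\theta^*}\|^2\big]\ge c_0\|\theta-\theta^*\|^2 .
$$

*Proof.* The field $w_Vq\nabla\ell_\theta$, extended by zero, is Lipschitz and compactly supported. Its divergence integrates to zero, so
$$
P[w_V\Delta\ell_\theta+\langle\nabla w_V,\nabla\ell_\theta\rangle]=-P[w_V\langle\nabla\ell_\theta,\nabla\ell_{\theta^*}\rangle].
$$
This gives the identity. The inequality follows because $w_V\ge(\rho/2)^\alpha$ on some ball of radius $\rho/2$. ∎

For the negative results we fix a small test region. By Assumption 2, $\nabla t_1$ is nonzero somewhere in $D$. After relabelling the coordinates of $x$, we can choose a closed cube $U\subset D$ and an open ball $B_0\subset D$ of radius $\rho$ such that
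$$
U\cap\overline{B_0}=\emptyset,\qquad |\partial_1t_1|\ge c\ \text{ on }U. \tag{1}
$$

**Remark 1.** Maximum likelihood is inconsistent in this problem. Let $A\subset U$ be a set of positive volume on which $t_1-\mathbb E[t_1\mid D]$ has one strict sign. Remove from $D$ tiny closed balls around the observations in $A$. These observations disappear, while the normalizing constant and its derivatives change as little as we wish. The average likelihood score at $\theta^*$ then has a nonzero limit. Since the score is Lipschitz in $\theta$, the maximizer stays away from $\theta^*$.

For $d\ge2$, the same deletions leave the coordinatewise distances of Yu et al. (2022) unchanged at every remaining observation. Taking powers of those distances therefore gives no protection.

## 4 Statistical Guarantee over All Windows

### 4.1 Error Bounds

**Theorem 1.** *Let $\alpha_d=1+d/2$ for $d\le3$, and $\alpha_d=1+d/(d-1)$ for $d\ge4$. For the weight $g_V^\alpha$ and all large $n$, we have $c\,r_n\le\mathcal E_n\le Kr_n$, where $r_n$ is given by the following table.*

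| | $1\le\alpha<\alpha_d$ | $\alpha=\alpha_d$ | $\alpha>\alpha_d$ |
|---|---|---|---|
| $d\le2$ | $n^{-(\alpha-1)/d}$ | $\sqrt{\log\log n/n}$ | $n^{-1/2}$ |
| $d=3$ | $n^{-(\alpha-1)/3}$ | $(*)$ | $(*)$ |
| $d\ge4$ | $n^{-(\alpha-1)/d}$ | $n^{-1/(d-1)}$ | $n^{-1/(d-1)}$ |

*In the cases $(*)$,*
$$
c\sqrt{\frac{\log\log n}{n}}\le\mathcal E_n\le K\frac{\log n}{\sqrt n}.
$$
*If $d\ge2$ and $D$ is a connected Lipschitz domain, the lower bounds persist when the windows must also be connected Lipschitz domains.*

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C.

Thus $\alpha=1$ is the only exponent for which some rule causes inconsistency. Moreover, $\mathcal E_n=O(n^{-1/2})$ if and only if $d\le2$ and $\alpha>1+d/2$. For planar data, cubing the distance gives the parametric rate however the window was drawn. The lower bounds concern the worst rule, and a particular detector may behave better.

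Two mechanisms determine the rates. A rule can keep or drop cells that contain only a few observations, which costs $n^{-(\alpha-1)/d}$. It can also cut small holes in a flat boundary, which tilts $\nabla g_V$ at distant observations and costs $n^{-1/(d-1)}$. At the critical exponent for $d\le 2$, the rule can choose among about $\log n$ equally effective scales at each location. This produces the iterated logarithm, much as in Taylor's (1972) theorem on Brownian variation.

### 4.2 Case Study: Outlier Trimming without a Boundary

Suppose that any number of outliers are added to the sample, and a detector returns only a finite list $F$ of discarded points. Assume that $F$ contains all the outliers and misses some ball of radius $\rho$ in $D$. Subject to this, it may discard any inliers.

Then $V=D\setminus F$ is a window, with weight
$$
w_V(x)=\min\Big\{\min_{z\in F}\|x-z\|,\ \operatorname{dist}(x,D^c)\Big\}^\alpha .
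$$
The outliers contribute nothing to the objective, so the upper bounds of Theorem 1 apply. For $\alpha>1$, over-trimming is thus corrected by a nearest-neighbour search, without access to the detector's decision boundary.

## 5 Optimal Damping near the Boundary

### 5.1 A Smoothed Distance Weight

The obstruction in dimension $d\ge3$ comes from the roughness of $\nabla g_V$. It can be removed by a variant of the regularized distance of Stein (1970, Chapter VI). Let $\eta$ be a smooth probability density supported in the unit ball, and put $\eta_j(x)=2^{jd}\eta(2^jx)$. Let $\chi$ be continuous and nondecreasing, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. Define
$$
\tilde w_V=\sum_{j\ge0}2^{-j\alpha}\,\eta_j*\chi(2^jg_V).
$$
The $j$th term vanishes where $g_V\le2^{-j}$ and equals $2^{-j\alpha}$ where $g_V\ge4\cdot2^{-j}$. Hence, on $V$ and for each multi-index $\nu$,
$$
c\,g_V^\alpha\le\tilde w_V\le Kg_V^\alpha,\qquad |\partial^\nu\tilde w_V|\le K_\nu\, g_V^{\alpha-|\nu|}. \tag{2}
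$$

**Theorem 2.** *Let $\alpha>1+d/2$. Use the weight $\tilde w_V$ in any dimension, or $g_V^\alpha$ in dimension $d\le2$. Then $\mathcal E_n\le Kn^{-1/2}$. If random windows $\hat V_n$ satisfy $\|g_{\hat V_n}-g_V\|_\infty\to0$ in probability for a fixed window $V$, then*
$$
\sqrt n\,(\hat\theta_{\hat V_n}-\hat\theta_V)\to0\quad\text{in probability}.
$$

The proof is in Appendix D. No rate of convergence is required of $\hat V_n$, and $\hat\theta_{\hat V_n}$ has the same normal limit as if $V$ had been fixed in advance.

### 5.2 Necessity of Damping

In Theorem 2, an observation at distance $s$ from the boundary has influence $O(s^{\alpha-1})$, where $\alpha-1>d/2$. We now show that the exponent $d/2$ is forced on other estimators too.

Divide $U$ into $N$ congruent cubes $Q_1,\dots,Q_N$ of side $s$. For $\sigma\subset\{1,\dots,N\}$, call
$$
V_\sigma=B_0\cup\bigcup_{i\in\sigma}\operatorname{int}Q_i
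$$
a **checkerboard** of scale $s$.

**Theorem 3.** *Let $T_{n,V}$ be estimators such that, for each fixed checkerboard $V$,*
$$
T_{n,V}-\theta^*=P_n\phi_V+o_P(n^{-1/2}),
$$
*where $\phi_V\in L^2(P)$ has mean zero and vanishes outside $V$. Suppose that $\sup_V\|T_{n,V}-\theta^*\|=O_P(n^{-1/2})$, the supremum being over checkerboards of all scales. Then there is a constant $C$ such that, at every scale,*
$$
2^{-N}\sum_\sigma P\big[\|\phi_{V_\sigma}\|\,1_U\big]\le Cs^{d/2}. \tag{3}
$$
*The exponent $d/2$ cannot be increased. Moreover, $\phi_V$ cannot be the influence function of truncated maximum likelihood for every checkerboard.*

*Proof.* For (3), it suffices to treat one coordinate of $\phi_{V_\sigma}$, which we call $\phi_\sigma$. Let $G_\sigma$ be centred jointly Gaussian variables with covariances $P[\phi_\sigma\phi_\tau]$. By the hypothesis and the central limit theorem, the median of $\max_\sigma|G_\sigma|$ is bounded independently of $s$. The variances are then bounded too. Gaussian concentration gives $\mathbb E\max_\sigma G_\sigma\le C_1$, with $C_1$ independent of $s$.

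Put $v_{\sigma,i}=\|\phi_\sigma1_{Q_i}\|_{L^2(P)}$. Then $\sum_i(v_{\sigma,i}-v_{\tau,i})^2\le P(\phi_\sigma-\phi_\tau)^2$. For independent standard normals $\xi_i$, the Sudakov–Fernique inequality yields
$$
\mathbb E\max_\sigma\sum_i\xi_iv_{\sigma,i}\le C_1 .
$$
Choose $\sigma=\{i:\xi_i>0\}$. This set is uniform and independent of $(|\xi_i|)_i$, and $v_{\sigma,i}=0$ for $i\notin\sigma$. Therefore
$$
\sqrt{2/\pi}\;2^{-N}\sum_\sigma\sum_iv_{\sigma,i}\le C_1 .
$$
Cauchy–Schwarz gives $P[|\phi_\sigma|1_{Q_i}]\le Ks^{d/2}v_{\sigma,i}$, and (3) follows.

The influence function of maximum likelihood is $I_V^{-1}(t-\mathbb E[t\mid V])1_V$, where $I_V=P(V)\operatorname{Cov}(t\mid V)$ is bounded above. On $V$, its norm is at least $c\,|t_1-\mathbb E[t_1\mid V]|$. By (1), $|\{x\in U:|t_1(x)-u|<\delta\}|\le K\delta$ for all $u$ and $\delta$. At least half of the checkerboards cover at least half of $U$. The left side of (3) would thus stay bounded away from zero as $s\to0$, which is impossible.

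Sharpness of the exponent is verified at the end of Appendix D. ∎

## 6 Conclusions and Future Works

Raising the distance weight to any power above one makes truncated SM consistent under arbitrary selection of the window. In the plane, any power above two gives the parametric rate. That rate is available in every dimension after smoothing, but it is incompatible with efficiency on all fixed windows. Two questions remain.

- What is the exact logarithmic factor when $d=3$ and $\alpha\ge5/2$? We have shown that the factor is unbounded, but our bounds on it do not match.
- Our constants depend on $d$. Which classes of trimming rules allow guarantees that are polynomial in the dimension?

## Appendix A. Entropy of Distance Functions

Fix continuous functions $a:[0,1]^d\to\mathbb R^d$ and $b:[0,1]^d\to\mathbb R$, and put
$$
f_V=\langle a,\nabla w_V\rangle+b\,w_V. \tag{4}
$$
Every partial derivative of $m_{V,\theta}$ in $\theta$ has this form. Constants may now also depend on the suprema of $\|a\|$ and $|b|$. Note that $|f_V|\le Kg_V^{\alpha-1}1_V$.

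For a dyadic cube $Q$ with side $s$ and centre $x_Q$, let
$$
\mathcal F_Q=\big\{s^{1-\alpha}f_V1_Q:\ V\subset D\text{ open},\ \ 2\operatorname{diam}Q\le g_V(x_Q)\le5\operatorname{diam}Q\big\}.
$$
We consider only cubes for which this class is nonempty. Such a cube lies in $D$, so $P_Q=P(\cdot\mid Q)$ is comparable to the uniform law on $Q$. The functions in $\mathcal F_Q$ are bounded by $K$.

**Lemma 2.** *Let $\kappa=\max(d-1,1)$. For $0<\varepsilon\le1$, the bracketing numbers satisfy*
$$
\log N_{[\,]}(\varepsilon,\mathcal F_Q,L^2(P_Q))\le K\varepsilon^{-\kappa}.
$$

The proof uses inversion in a sphere and the convexity of $\|x\|^2-g_V^2$. Both devices appear in the theory of Chebyshev sets (Asplund, 1969). Convexity alone would give the exponent $d$, which is too large for a central limit theorem in the plane. We first need a one-dimensional estimate.

**Lemma 3.** *Let $\mu$ be a finite measure on $\mathbb R$, let $\delta>0$, and put $\omega(x)=\inf_{h>0}\{\mu((x,x+h))+\delta/h\}$. Then $\int\omega^2dx\le16\,\delta\,\mu(\mathbb R)$.*

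*Proof.* Starting from any $x_0$, define $x_{j+1}=x_j+l_j$, where $l_j=\sup\{l:l\,\mu((x_j,x_j+l))\le\delta\}$. If $l_j=\infty$, then $\omega=0$ beyond $x_j$ and we stop. Otherwise
$$
l_j\,\mu((x_j,x_{j+1}))\le\delta\le l_j\,\mu((x_j,x_{j+1}]).
$$
In particular $l_j\ge\delta/\mu(\mathbb R)$, so the intervals cover $[x_0,\infty)$.

Let $\mu_j=\mu((x_j,x_{j+2}])$. For $x\in[x_j,x_{j+1})$, the choices $h=x_{j+1}-x$ and $h=x_{j+2}-x$ give
$$
\omega(x)\le2\min\{\delta/(x_{j+1}-x),\ \mu_j\}.
$$
If $x_{j+2}=\infty$, the second choice is read as a limit. The integral of $\omega^2$ over this interval is at most $8\delta\mu_j$. Sum over $j$ and let $x_0\to-\infty$. ∎

*Proof of Lemma 2.* Translate and rescale so that $x_Q=0$ and $\operatorname{diam}Q=1$. We consider functions $g=\operatorname{dist}(\cdot,C)$, with $C$ closed and $2\le g(0)\le5$. On $B=\{\|x\|\le3/4\}$ they satisfy $5/4\le g\le6$.

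**Step 1: a uniform net.** Let $C^*$ be the closed convex hull of $\{z/\|z\|^2:z\in C\}$. It lies in the ball of radius $1/2$. For $x\in B$, define
$$
\Phi(y)=(g(x)^2-\|x\|^2)\|y\|^2+2\langle x,y\rangle .
$$
This function is convex, is $K$-Lipschitz on that ball, and satisfies
$$
\Phi(z/\|z\|^2)=1+\frac{g(x)^2-\|x-z\|^2}{\|z\|^2}.
$$
Hence $\Phi\le1$ on $C^*$.

Let $\bar g=\operatorname{dist}(\cdot,\bar C)$ be another such function, with $\bar g(x)<g(x)$. If $\bar z\in\bar C$ is nearest to $x$, then $\|\bar z\|\le7$, and so
$$
\Phi(\bar z/\|\bar z\|^2)\ge1+c\,(g(x)-\bar g(x)).
$$
By the Lipschitz bound and symmetry, $\sup_B|g-\bar g|\le K\,d_H(C^*,\bar C^*)$, where $d_H$ is Hausdorff distance.

For $d\ge2$, the compact convex subsets of the unit ball have $\delta$-entropy at most $K\delta^{-(d-1)/2}$ in $d_H$ (Bronshtein, 1976). For $d=1$ their entropy is logarithmic. Thus the functions $g$ have a uniform $\varepsilon^2$-net on $B$, with centres in the class, of log-cardinality at most $K\varepsilon^{-\kappa}$.

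**Step 2: brackets for nearest points.** The function
$$
u(x)=\|x\|^2-g(x)^2=\sup_{z\in C}\big(2\langle x,z\rangle-\|z\|^2\big)
$$
is convex and is $K$-Lipschitz on $B$. For every nearest point $\pi(x)$, the vector $2\pi(x)$ is a subgradient of $u$ at $x$.

Fix a centre $\bar g$, with associated $\bar u$ and $\bar\pi$. Every $g$ in its cell satisfies $\sup_B|u-\bar u|\le\delta/2$, where $\delta=K\varepsilon^2$. If $\bar u$ is differentiable at $x\in Q$ and $0<h\le1/4$, then
$$
2\pi_k(x)-2\bar\pi_k(x)\le\frac{\bar u(x+he_k)-\bar u(x)}h-\partial_k\bar u(x)+\frac\delta h\le\mu((x_k,x_k+h))+\frac\delta h .
$$
Here $\mu$ is the second derivative of $\bar u$ along the line $x+\mathbb Re_k$, restricted to the interior of $B$. Its mass is at most $K$. The restriction $h\le1/4$ increases the infimum in Lemma 3 by at most $4\delta$.

Apply Lemma 3 in the directions $\pm e_k$ and integrate over the lines. We obtain a function $\Omega$, depending only on the cell, such that
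$$
\|\pi-\bar\pi\|\le\Omega\ \text{ on }Q,\qquad\int_Q\Omega^2\le K\varepsilon^2 .
$$
On the null set where $\bar u$ is not differentiable, we take $\Omega=K$.

At each point, a member of $\mathcal F_Q$ is a $K$-Lipschitz function of the rescaled pair $(g,\pi)$. Each cell therefore lies in one bracket of size $K\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/K$ finishes the proof. ∎

## Appendix B. Proof of the Upper Bounds in Theorem 1

Let $\bar r_n=r_n$, except that $\bar r_n=n^{-1/2}\log n$ in the cases $(*)$.

**Proposition 1.** *For $f_V$ as in (4), $\ \mathbb E\sup_{V\subset D\text{ open}}|(P_n-P)f_V|\le K\bar r_n$.*

*Proof.* **Step 1: one cube.** We use the following bracketing inequality (Massart, 2007, Theorem 6.8). For a class bounded by $1$ with $L^2$ bracketing entropy $H$, and $N$ i.i.d. observations $Z_i$,
$$
\mathbb E\sup_f\Big|\sum_{i\le N}\big(f(Z_i)-\mathbb Ef(Z_i)\big)\Big|\le K\sqrt N\Big(1+\int_0^2\sqrt{\min\{H(\varepsilon),N\}}\,d\varepsilon\Big).
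$$
By Lemma 2, for $\mathcal F_Q$ under $P_Q$ this is at most $K\varphi(N)$, where $\varphi(0)=0$ and, for $N\ge1$,
$$
\varphi(N)=\begin{cases}\sqrt N,&d\le2,\\ \sqrt N\log(e^2N),&d=3,\\ N^{1-1/(d-1)},&d\ge4.\end{cases}
$$

Suppose that $m=n|Q|\ge1$, and put $Y_Q=n\sup_{f\in\mathcal F_Q}|(P_n-P)f|$. This supremum is measurable, since it is the maximum of a continuous function over a compact family of closed sets and nearest points. Let $N$ be the number of observations in $Q$, so that $\mathbb EN\le Km$. Then
$$
Y_Q\le Y'+K|N-\mathbb EN|,\qquad Y'=\sup_{f\in\mathcal F_Q}\Big|\sum_{X_i\in Q}\big(f(X_i)-P_Qf\big)\Big| .
$$
Given $N$, the variable $Y'$ has mean at most $K\varphi(N)$ and has bounded differences. Its conditional variance is thus at most $KN$. Since $\varphi(N)\le\varphi(m)(1+N/m)$, we get $\mathbb EY_Q^2\le K\varphi(m)^2$.

Put $L_m=e+\log m$ and $\bar\varphi(m)=\varphi(m)+\sqrt{m\log L_m}$. Apply Bernstein's inequality to $N$, using $\log L_m\le Km$, and McDiarmid's inequality to $Y'$ given $N$. For a large constant $K_1$, they give
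$$
\mathbb P\big(Y_Q>K_1\bar\varphi(m)\big)\le3L_m^{-4}.
$$
By Cauchy–Schwarz,
$$
\mathbb EY_Q\le K\varphi(m),\qquad\mathbb E\big(Y_Q-K_1\bar\varphi(m)\big)_+\le K\varphi(m)L_m^{-2}. \tag{5}
$$

**Step 2: Whitney decomposition.** Given $V$, call a half-open dyadic cube *deep* if $g_V(x_Q)\ge2\operatorname{diam}Q$. The unit cube is not deep. The maximal deep cubes are disjoint, and comparison with their parents gives $g_V(x_Q)\le5\operatorname{diam}Q$.

Keep the maximal deep cubes with $m_Q:=n|Q|\ge1$. Outside their union, $g_V\le Kn^{-1/d}$. With $\gamma=(\alpha-1)/d$, we obtain
$$
|(P_n-P)f_V|\le Kn^{-\gamma}+\sum_{Q\text{ kept}}|Q|\Big(\frac{m_Q}n\Big)^\gamma\frac{Y_Q}{m_Q}. \tag{6}
$$

Bound each $Y_Q$ by $K_1\bar\varphi(m_Q)$ plus its excess over this value. For the first part, use $\sum_{Q\text{ kept}}|Q|\le1$. For the excess, sum over all dyadic cubes with $m_Q\ge1$ and apply (5). The sum of $L_m^{-2}$ over the dyadic levels is bounded, so
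$$
\mathbb E\sup_V|(P_n-P)f_V|\le K\max_{1\le m\le n}\Big(\frac mn\Big)^\gamma\frac{\bar\varphi(m)}m .
$$
The right side is $O(\bar r_n)$, except when $d\le2$ and $\gamma>1/2$. In that case, sum the first bound in (5) over all cubes. The cubes of side $s$ contribute at most
$$
Kn^{-1/2}s^{\alpha-1-d/2} \tag{7}
$$
to the expected supremum of (6). These terms form a convergent geometric series. ∎

We now pass to the estimator. Let $\psi_V=\nabla_\theta m_{V,\theta^*}$. By Lemma 1, $P\psi_V=0$. Put
$$
H_n=\sup_{V,\theta}\|\nabla_\theta^2(\hat M_V-M_V)(\theta)\| .
$$
These Hessians are $K$-Lipschitz in $\theta$, uniformly in the window and the sample. A finite net of $\Theta$, Proposition 1 and Markov's inequality give
$$
\mathbb P(H_n>\delta)\le K_\delta\,\bar r_n\quad\text{for each }\delta>0. \tag{8}
$$
Write $e_V=\|\hat\theta_V-\theta^*\|$. Lemma 1 and Taylor's theorem for $\hat M_V-M_V$ give
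$$
0\ge\hat M_V(\hat\theta_V)-\hat M_V(\theta^*)\ge(c_0-H_n/2)\,e_V^2-\|P_n\psi_V\|\,e_V .
$$
On $\{H_n\le c_0\}$, it follows that $e_V\le2\|P_n\psi_V\|/c_0$ for all windows. On the complement, $e_V\le\operatorname{diam}\Theta$. Proposition 1 and (8) yield $\mathcal E_n\le K\bar r_n$. ∎

## Appendix C. Proof of the Lower Bounds in Theorem 1

### C.1 Reduction to Random Signs

For every window and every sample,
$$
\|P_n\psi_V\|\le K\|\hat\theta_V-\theta^*\|. \tag{9}
$$
If $\hat\theta_V$ is interior, this holds because $\nabla_\theta\hat M_V$ is $K$-Lipschitz and vanishes at $\hat\theta_V$. Otherwise the right side is bounded below, while the left side is bounded above.

From now on, $f_V$ is the first coordinate of $\psi_V$. It has the form (4) with $a=2\nabla t_1$, so $|a_1|\ge c$ on $U$. Let $\epsilon_i$ be independent random signs. Since $Pf_V=0$, inequality (9) and desymmetrization (van der Vaart and Wellner, 1996, Lemma 2.3.6) give
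$$
\mathcal E_n\ge c\,\mathbb E\max_V|P_nf_V|\ge c\,\mathbb E\max_V\frac1n\sum_i\epsilon_if_V(X_i) \tag{10}
$$
for any finite family of windows. Subtracting a fixed function from every $f_V$ leaves the last expectation unchanged.

### C.2 Selecting Cubes

**Lemma 4.** *Let $S\subset\mathbb R^k$ be a cube and let $\beta\ge0$. Suppose that each sufficiently small dyadic subcube $Q$, of side $s_Q$, is assigned sets $A_Q\subset\hat Q\subset\mathbb R^d$ and a function $h_Q$ with*
$$
c1_{A_Q}\le|h_Q|\le K1_{\hat Q},\qquad cs_Q^k\le P(A_Q)\le P(\hat Q)\le Ks_Q^k .
$$
*Define*
$$
R_n=\max_{\mathcal W}\sum_{Q\in\mathcal W}\frac{s_Q^\beta}n\sum_i\epsilon_ih_Q(X_i),
$$
*where $\mathcal W$ ranges over non-overlapping families of these cubes with sides at least $n^{-1/k}$. Then $\mathbb ER_n\ge cn^{-\beta/k}$ for large $n$. If $\beta=k/2$, then $\mathbb ER_n\ge c\sqrt{\log\log n/n}$.*

*Proof.* Take one level with $1\le ns_Q^k<2^k$. It has at least $cn$ cubes. Keep those whose signed sum is positive. Each $A_Q$ contains an observation with probability at least $c$, so
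$$
\mathbb E\Big(\sum_i\epsilon_ih_Q(X_i)\Big)_+\ge\tfrac12\,\mathbb E\max_i|h_Q(X_i)|\ge c .
$$
This proves the first claim.

For the second, put $m_Q=ns_Q^k$. Use every $j_0$th level among those with $n^{1/4}\le m_Q\le n^{1/2}$, where $j_0$ is a large constant. There are $J\ge c\log n$ such levels. By Chernoff's inequality and a union bound, with probability tending to one, every $A_Q$ contains at least $cm_Q$ observations and every $\hat Q$ contains at most $Km_Q$. Condition on such a sample, and put
$$
v_Q=m_Q^{-1/2}\big(h_Q(X_i)\big)_{i\le n}.
$$
Then $\|v_Q\|\le K$ and $\|v_Q\|_\infty\le Kn^{-1/8}$. If $Q'$ belongs to a finer level than $Q$, the choice of $j_0$ ensures that at least $cm_Q$ observations lie in $A_Q\setminus\hat Q'$. Hence $\|v_Q-v_{Q'}\|\ge c$.

We use Sudakov minoration for random signs (Talagrand, 2014, Chapter 5). If $J$ vectors are pairwise $\delta$-separated and have coordinates bounded by $\lambda$, then
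$$
\mathbb E\max_v\langle\epsilon,v\rangle\ge c\min\{\delta\sqrt{\log J},\ \delta^2/\lambda\}.
$$
Almost every $y\in S$ lies in exactly $J$ of our cubes. Thus $Z_y=\max_{Q\ni y}\langle\epsilon,v_Q\rangle$ satisfies $\mathbb E_\epsilon Z_y\ge c\sqrt{\log J}$. Hoeffding's inequality gives $\mathbb E_\epsilon Z_y^2\le K\log J$. By the Paley–Zygmund inequality, for some $c_1>0$,
$$
\mathbb P_\epsilon\big(Z_y\ge c_1\sqrt{\log J}\big)\ge c .
$$

Let $\mathcal W$ consist of the maximal cubes with $\langle\epsilon,v_Q\rangle\ge c_1\sqrt{\log J}$. By Fubini's theorem, their expected total volume is at least $c$. Each contributes at least
$$
\frac{s_Q^{k/2}\sqrt{m_Q}}n\,c_1\sqrt{\log J}=c_1s_Q^k\sqrt{\frac{\log J}n}
$$
to $R_n$. Summing proves the second claim. ∎

### C.3 Two Families of Windows

For a cube $Q$ of side $s$, let $\delta_Q$ be the distance to the complement of its interior. Let $Q^\flat$ be the set of its points whose first coordinate is between $s/8$ and $s/4$ above the lower face, and whose other coordinates differ from those of the centre by less than $s/4$. This set fills a fixed fraction of $Q$. On it, $\delta_Q\ge s/8$ and $\nabla\delta_Q=e_1$.

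**Small islands.** For a non-overlapping family $\mathcal W$ of dyadic subcubes of $U$, take
$$
V_{\mathcal W}=B_0\cup\bigcup_{Q\in\mathcal W}\operatorname{int}Q .
$$
Then $f_{V_{\mathcal W}}-f_{B_0}=\sum_{Q\in\mathcal W}s_Q^{\alpha-1}h_Q$, where $h_Q$ vanishes off $Q$ and, almost everywhere on $Q$,
$$
h_Q=\alpha(\delta_Q/s_Q)^{\alpha-1}\langle a,\nabla\delta_Q\rangle+O(s_Q).
$$
Lemma 4 applies with $k=d$, $\beta=\alpha-1$, $\hat Q=Q$ and $A_Q=Q^\flat$. By (10), $\mathcal E_n\ge cn^{-(\alpha-1)/d}$. When $\alpha=1+d/2$, we also get $\mathcal E_n\ge c\sqrt{\log\log n/n}$.

A single small island gives a fixed window with $Pf_V^2>0$. The central limit theorem and (9) then give $\mathcal E_n\ge cn^{-1/2}$ for every $\alpha$.

**A perforated wall.** Let $d\ge3$. Translate so that $U=[-8u,8u]^d$, and write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$. For a non-overlapping family $\mathcal W$ of dyadic subcubes of $S=[-u,u]^{d-1}$, take the open set
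$$
V_{\mathcal W}=B_0\cup\{(y,z)\in\operatorname{int}U:z\ne0\}\cup\bigcup_{Q\in\mathcal W}\big(\operatorname{int}Q\times\{0\}\big).
$$
On $T=S\times[u,2u]$, the nearest point of the complement lies in the wall $\{z=0\}$. Therefore, on $T$,
$$
g_{V_{\mathcal W}}(y,z)^2=z^2+\sum_{Q\in\mathcal W}\delta_Q(y)^2 .
$$
At most one summand is nonzero at any point. Hence $(f_{V_{\mathcal W}}-f_{V_\emptyset})1_T=\sum_{Q\in\mathcal W}s_Qh_Q$ almost everywhere. Here $h_Q$ depends only on $Q$, vanishes off $\hat Q=Q\times[u,2u]$, and on $\hat Q$ satisfies
$$
h_Q=\alpha z^{\alpha-2}\,\frac{\delta_Q}{s_Q}\,\big\langle a,(\nabla\delta_Q,0)\big\rangle+O(s_Q).
$$

By Jensen's inequality over their signs, dropping the observations outside $T$ cannot increase the last expectation in (10). Lemma 4 applies with $k=d-1$, $\beta=1$ and $A_Q=Q^\flat\times[u,2u]$. It gives $\mathcal E_n\ge cn^{-1/(d-1)}$ for every $\alpha$. For $d=3$ we have $\beta=k/2$, so it gives $\mathcal E_n\ge c\sqrt{\log\log n/n}$. This proves all the lower bounds over $\mathcal V$.

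### C.4 Connected Lipschitz Windows

Let $d\ge2$ and let $D$ be a connected Lipschitz domain. Take a window $V$ from one of the finite families above. Almost surely, no observation lies on $\partial V\cap D$, and every observation in $V$ has a unique nearest point in $V^c$.

Choose a fine finite net of $D\setminus(V\cup\overline{B_0})$ that includes all observations in this set. Obtain $V'$ by removing from $D$ small disjoint closed balls centred on the net, each contained in $D\setminus\overline{B_0}$ and avoiding the observations in $V$. Then $V'$ is a connected Lipschitz window.

As the mesh and radii tend to zero, $(V')^c\to V^c$ in Hausdorff distance. Thus $f_{V'}(X_i)\to f_V(X_i)$ for every $i$. By (9), the supremum of the error over connected Lipschitz windows is at least $c\max_V|P_nf_V|$. The same lower bounds follow. ∎

## Appendix D. Proof of Theorem 2 and Sharpness in Theorem 3

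**The error bound.** Only the smoothed weight remains to be treated. Its series converges in $C^1(\mathbb R^d)$, so Lemma 1 holds for it, using (2).

Rescale a maximal deep cube of side $s$ to unit size. By (2), the functions $s^{-\alpha}\tilde w_V$ and $s^{1-\alpha}\partial_k\tilde w_V$ become uniformly bounded in $C^d$. A ball of $C^d([0,1]^d)$ has uniform $\varepsilon$-entropy at most $K/\varepsilon$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). So Lemma 2 holds with $\kappa=1$. Appendix B now applies with $\varphi(m)=\sqrt m$ in every dimension, and (7) gives $\mathcal E_n\le Kn^{-1/2}$.

**The limit.** Consider either weight. Let $f_V^{(j)}$ be the restriction of $f_V$ to its maximal deep cubes of side at least $2^{-j}$. For fixed $j$, only finitely many cubes can occur. The class $\{f_V^{(j)}\}$ therefore has a finite bracketing integral and is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.6). By (6) and (7),
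$$
\limsup_{n\to\infty}\sqrt n\,\mathbb E\sup_V\big|(P_n-P)(f_V-f_V^{(j)})\big|\le K2^{-j(\alpha-1-d/2)} .
$$
Thus the process $\sqrt n(P_n-P)f_V$ is uniformly approximable by asymptotically tight processes, and is itself asymptotically tight. Its finite-dimensional distributions converge, so $\{f_V\}$ is Donsker. In particular, the process is asymptotically equicontinuous in $L^2(P)$.

Let $J_V=\nabla_\theta^2M_V(\theta^*)$. By Lemma 1, its eigenvalues lie in $[2c_0,K]$. With probability tending to one, all the $\hat\theta_V$ are interior. Expanding $\nabla_\theta\hat M_V(\hat\theta_V)=0$ and using (8), we obtain, uniformly over windows,
$$
\hat\theta_V-\theta^*=-J_V^{-1}P_n\psi_V+o_P(n^{-1/2}). \tag{11}
$$

Suppose that $\|g_{V'}-g_V\|_\infty\to0$. The smoothed weights then converge in $C^1$, by dominated convergence in their series. The weights $g_{V'}^\alpha$ converge uniformly, and their gradients converge boundedly almost everywhere. Indeed, nearest points converge at each $x\in V$ with a unique nearest point in $V^c$, while off $V$ the gradients tend to zero because $\alpha>1$.

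In both cases, $\psi_{V'}\to\psi_V$ in $L^2(P)$ and $J_{V'}\to J_V$. Equicontinuity and (11) complete the proof of Theorem 2. ∎

**Sharpness in Theorem 3.** For each $\alpha>1+d/2$, the smoothed estimator satisfies the hypotheses of Theorem 3, with $\phi_V=-J_V^{-1}\psi_V$ by (11). Let $Q$ be a cube of side $s$ that is kept in a checkerboard $V$, and put $y_1=x_1-(x_Q)_1$. Since $\tilde w_V=0$ on $\partial Q$, with $a=2\nabla t_1$ we have
$$
\int_Qy_1\langle a,\nabla\tilde w_V\rangle\,dx=-\int_Q\tilde w_V\,(a_1+y_1\operatorname{div}a)\,dx .
$$
By (1) and (2), the right side has magnitude at least $cs^{\alpha+d}$ for small $s$. Since $|y_1|\le s$ and $\int_Q|b|\tilde w_V\le Ks^{\alpha+d}$, it follows that $P[\|\phi_V\|1_Q]\ge cs^{\alpha-1}|Q|$.

The left side of (3) is therefore at least $cs^{\alpha-1}$. As $\alpha-1$ can be arbitrarily close to $d/2$, no larger exponent is possible. ∎
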